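# Sampling the Optimal PAC-Bayesian Posterior over Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The posterior that minimizes a PAC-Bayes bound is a Boltzmann distribution for the zero-one loss. Over linear classifiers, its density jumps across one hyperplane per example. We prove a general Poincaré inequality for log-concave densities perturbed by such jumps, under spectral conditions that allow the perturbation to grow linearly with the dimension. We then consider $m$ examples with spherically symmetric inputs in large dimension $d$, labeled by a halfspace with random classification noise of fixed rate in $(0,1/2)$. For $d\,\mathrm{polylog}(d)\le m\le \exp(d^{1/6})$, we show that, with high probability, simulated annealing samples the bound-minimizing posterior in polynomial time, up to inverse-polynomial error in total variation. It also approximates the smallest bound attained by any posterior.

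## 1. Introduction

A PAC-Bayes bound assigns a risk guarantee to every posterior distribution over classifiers, so a learner should look for the posterior with the best guarantee. The form of that posterior is known (Catoni, 2007; Germain et al., 2009). If $P$ is the prior and $R_S(w)$ is the error rate of classifier $w$ on a sample $S$ of $m$ examples, it is

$$Q_C(dw)=\frac1{Z_C}\,e^{-CmR_S(w)}\,P(dw) \tag{1}$$

for a suitable inverse temperature $C$. Germain et al. (2009) derive (1) and then set it aside, because nothing was known about the mixing time of the Markov chains needed to use it. They minimize the bound over isotropic Gaussians instead. Here we return to the question they left behind: can (1) be sampled in polynomial time over linear classifiers?

Some assumption is needed, since even approximate minimization of $R_S$ is NP-hard (Guruswami & Raghavendra, 2009). But the question is difficult even for benign data, because $R_S$ is piecewise constant and non-convex. For separable data and $C=\infty$, the posterior is log-concave and can be sampled (Lovász & Vempala, 2007). For finite $C$, Alquier et al. (2016) analyze Gaussian approximations, and Zhang et al. (2017) show that Langevin dynamics on a smoothed risk reaches a good classifier. Neither result samples (1).

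The closest sampling result that we know is due to Belloni and Chernozhukov (2009). They allow discontinuous criteria, but need the log-density to be uniformly close to a quadratic on the region carrying the posterior. A rough count shows what this costs under label noise. On that region, the random part of $CmR_S$ varies by about $d\sqrt C$, and the bound selects $C\approx\sqrt{d/m}$. Uniform closeness therefore asks for about $d^5$ examples. Much larger perturbations are handled in work on spin glasses (Eldan et al., 2022; Huang et al., 2025), but the energies there are polynomials.

In this paper, we prove a general Poincaré inequality that tolerates perturbations which are both large and discontinuous (Theorem 2.1). For the standard Gaussian prior, spherically symmetric inputs and large $d\le m$, it has three consequences, each holding with high probability over $S$.

1. For every distribution of the labels, annealed random-walk Metropolis samples $Q_C$ in polynomial time when $C\le c\,d/(m\ln(em/d))$. For $m=O(d)$, this is a constant temperature. In particular, it covers the perceptron model of Gardner and Derrida (1988) at high temperature.
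2. Under random classification noise, and for $m$ at most a stretched exponential in $d$, the same holds for every $C\le(\ln m)^{-22}$.
3. If moreover the noise rate is positive and $m\ge d(\ln m)^{47}$, this range contains the minimizer of the PAC-Bayes bound over all posteriors. The minimum can then be approximated in polynomial time.

To our knowledge, these are the first polynomial-time guarantees in total variation for the bound-minimizing posterior on noisy data with a near-linear number of examples. We have not tried to optimize any exponent.

## 2. A General Poincaré Inequality

A probability measure $\mu$ has *Poincaré constant* at most $K$ if $\mathrm{Var}_\mu f\le K\,\mathbf E_\mu|\nabla f|^2$ for all $f$. We use three standard facts about $\mu\propto e^{-V}$ with $\nabla^2V\succeq\rho I$ (Bakry et al., 2014).

- Its Poincaré constant is at most $1/\rho$, also after restriction to a convex set.
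- It satisfies the log-Sobolev inequality $\mathrm{Ent}_\mu(f^2)\le(2/\rho)\mathbf E_\mu|\nabla f|^2$.
- The means of $\mu$ and of any $\mu'$ are at squared distance at most $2\mathrm{KL}(\mu'\|\mu)/\rho$.

Call $a_1,\dots,a_m\in\mathbb R^n$ *$k$-isometric* if every matrix whose columns are at most $k+1$ of these vectors changes lengths by a factor in $[1/2,2]$. A *slab* is a set $\{v:a_i\cdot v\in J\}$, where $J$ is an open interval, possibly unbounded. We study densities

$$Q(v)\propto\exp\big(-U(v)+g(v)\big),\qquad g(v)=\sum_{i=1}^m g_i(a_i\cdot v).$$

**Theorem 2.1.** *Let $m\ge2$ and $\lambda\in(0,1/6]$. Let $U$ be smooth, with $\rho I\preceq\nabla^2U\preceq\kappa\rho I$ and $\rho>0$. Let the $g_i$ be non-negative and lower semicontinuous, with $g\le\Gamma$ everywhere. Let the $a_i$ be $k$-isometric, with $k\ge5\Gamma+2+\ln(1/\lambda)$. Suppose that one of the following holds:*

*(a) $\sum_i\|g_i\|_\infty\,a_ia_i^\top\preceq\gamma I$, where $\gamma=\lambda/(4\kappa)$;*

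*(b) $\sum_ig_i(a_i\cdot v)\,a_ia_i^\top\preceq\gamma I$ for all $v$, where $\gamma=\lambda/(100\kappa\ln 2m)$.*

*Then $Q$ is a mixture of measures $Q_\omega$, each proportional to $e^{-U}$ on a finite intersection of slabs, such that*

$$(1-3\lambda)\,\mathrm{Var}_Qf\le\mathbf E_\omega\mathrm{Var}_{Q_\omega}f\qquad\text{for all }f\in L^2(Q). \tag{2}$$

*In particular, the Poincaré constant of $Q$ is at most $2/\rho$.*

No derivative of $g_i$ appears in the hypotheses. The classical bounded-perturbation argument would give the constant $e^\Gamma/\rho$, and $\Gamma$ may here be proportional to $n$.

We first show that, on an intersection of few slabs, arbitrary functions of the different projections are weakly correlated. The proof uses Bochner's identity in the manner of Cordero-Erausquin et al. (2004). For coordinate projections, a related inequality follows from Ascolani et al. (2024).

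**Lemma 2.1.** *Under the hypotheses of Theorem 2.1, let $\mu$ be proportional to $e^{-U}$ on a non-empty intersection of at most $k$ slabs. Let $F_i$ and $H_i\ge0$ be bounded measurable functions of $a_i\cdot v$ with $F_i^2\le g_iH_i$. Then*

$$\mathrm{Var}_\mu\Big(\sum_iF_i\Big)\le\lambda\,\mathbf E_\mu\sum_iH_i .$$

*Proof.* Write the constraints as $a_j\cdot v\in J_j$ for $j\in T$, where $|T|\le k$. Replace each by a smooth convex penalty $\chi_j$ that has bounded second derivative and vanishes exactly on the closure of $J_j$. Scaling the penalties up recovers $\mu$ by dominated convergence. We may thus assume that $\mu\propto e^{-V}$, with $V=U+\sum_{j\in T}\chi_j(a_j\cdot v)$. Put $\chi_i=0$ for $i\notin T$.

The functions $f=\nabla V\cdot\nabla\varphi-\Delta\varphi$, with $\varphi$ smooth and compactly supported, are dense among the mean-zero functions of $L^2(\mu)$ (Cordero-Erausquin et al., 2004). Fix such an $f$ and put $\psi_i=a_i\cdot\nabla\varphi$. Bochner's identity gives

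$$\mathbf Ef^2=\mathbf E\|\nabla^2\varphi\|_{HS}^2+\mathbf E\,\nabla\varphi^\top\nabla^2V\,\nabla\varphi\ \ge\ I_1+I_2+I_3, \tag{3}$$

where $I_1=\mathbf E\|\nabla^2\varphi\|_{HS}^2$, $I_2=\rho\mathbf E|\nabla\varphi|^2$ and $I_3=\sum_i\mathbf E\chi_i''\psi_i^2$.

By the isometry assumption, there are vectors $z_i$ with $|z_i|\le2$, $z_i\cdot a_i=1$ and $z_i\cdot a_j=0$ for all $j\in T\setminus\{i\}$. Let $\partial_i$ denote the derivative along $z_i$, and let $Y_i=\psi_i\,\partial_iV-\partial_i\psi_i$. If $F_i$ is smooth, two integrations by parts give

$$\mathbf E[fF_i]=\mathbf E[\psi_iF_i']=\mathbf E[\psi_i\,\partial_iF_i]=\mathbf E[Y_iF_i].$$

The outer equality extends to bounded measurable $F_i$ by approximation. By the Cauchy-Schwarz inequality,

$$\Big(\mathbf E\,f\sum_iF_i\Big)^2\le\Big(\mathbf E\sum_iH_i\Big)\Big(\sum_i\mathbf E\,g_iY_i^2\Big).$$

It therefore suffices to prove that $\sum_i\mathbf Eg_iY_i^2\le\lambda\mathbf Ef^2$. One more integration by parts gives

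$$\mathbf EY_i^2=\mathbf E(\partial_i\psi_i)^2+\mathbf E\psi_i^2\,\partial_i^2V\le4\mathbf E|\nabla^2\varphi\,a_i|^2+4\kappa\rho\,\mathbf E\psi_i^2+\mathbf E\chi_i''\psi_i^2. \tag{4}$$

In both cases $\|g_i\|_\infty\le4\gamma$, because $|a_i|\ge1/2$. In case (a), summing (4) with weights $\|g_i\|_\infty$ gives at most $4\kappa\gamma(I_1+I_2+I_3)\le\lambda\mathbf Ef^2$.

In case (b), we have $\sum_{i\in T}\|g_i\|_\infty a_ia_i^\top\preceq16\gamma I$. By the same computation, the indices in $T$ contribute at most $64\kappa\gamma\,\mathbf Ef^2$. For the other indices, put $\Xi=\max_{i\notin T}(\partial_iV)^2$. At every point,

$$\sum_{i\notin T}g_iY_i^2\le8\gamma\|\nabla^2\varphi\|_{HS}^2+2\gamma\,\Xi\,|\nabla\varphi|^2 .$$

For $i\notin T$, all penalties are constant along $z_i$, so $V(v-tz_i)\le V(v)-t\,\partial_iV(v)+2\kappa\rho t^2$. Exponentiating and integrating gives $\mathbf Ee^{t\partial_iV}\le e^{2\kappa\rho t^2}$ for all real $t$. Hence $\mathbf Ee^{\Xi/(16\kappa\rho)}\le2m$. The entropy inequality and the log-Sobolev inequality now yield

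$$\mathbf E\,\Xi|\nabla\varphi|^2\le16\kappa\rho\Big(\mathrm{Ent}(|\nabla\varphi|^2)+\ln(2m)\,\mathbf E|\nabla\varphi|^2\Big)\le16\kappa\,(2I_1+I_2\ln2m).$$

The total is at most $\kappa\gamma\big(64+\max(72,\,32\ln2m)\big)\mathbf Ef^2\le\lambda\mathbf Ef^2$. □

To prove the theorem, we reveal random slabs containing $v$ until the discontinuous factor has disappeared. The slabs are auxiliary variables of the kind used by Edwards and Sokal (1988). Revealing them gradually is a localization scheme in the sense of Chen and Eldan (2022). Propagating a bound backward from the final time is the trickle-down method (Oppenheim, 2018; Anari et al., 2024).

*Proof of Theorem 2.1.* For $y>0$, the open set $\{g_i>y\}$ is a countable disjoint union of open intervals $J$. Each triple $b=(i,y,J)$ defines a slab, with indicator $1_b$. Let $\nu$ be Lebesgue measure in $y$ and counting measure in $i$ and $J$. Then $\int1_b(v)\,\nu(db)=g(v)$.

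Draw $v\sim Q$. Given $v$, let triples arrive during the time interval $[0,1]$ as a Poisson process of intensity $1_b(v)\,\nu(db)\,dt$. Let $\omega_t$ be the set of triples seen by time $t$. The conditional law of $v$ in state $(t,\omega_t)$ is

$$\mu_t\propto e^{-U+(1-t)g}\prod_{b\in\omega_t}1_b .$$

Thus $\mu_0=Q$, and we take $Q_\omega=\mu_1$.

*The rate at which variance is lost.* For a bounded function $\alpha(b)$, put $F_\alpha=\int\alpha1_b\,d\nu$ and $H_\alpha=\int\alpha^21_b\,d\nu$. Let $\Lambda_t$ be the least constant such that $\mathrm{Var}_{\mu_t}F_\alpha\le\Lambda_t\,\mu_t(H_\alpha)$ for all $\alpha$. By Cauchy-Schwarz, $F_\alpha^2\le\Gamma H_\alpha$, so $\Lambda_t\le\Gamma$ in every state. Splitting $F_\alpha$ and $H_\alpha$ according to the index $i$, Lemma 2.1 gives $\Lambda_1\le\lambda$ when $|\omega_1|\le k$.

For bounded $f$, the process $\mu_t(f)$ is a martingale of finite variation. It jumps by $\alpha(b)=\mathrm{Cov}_{\mu_t}(f,1_b)/\mu_t(1_b)$ at rate $\mu_t(1_b)\,\nu(db)$. Its predictable quadratic variation therefore grows at rate

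$$\mu_t(H_\alpha)=\mathrm{Cov}_{\mu_t}(f,F_\alpha)\le\sqrt{\mathrm{Var}_{\mu_t}f\cdot\Lambda_t\,\mu_t(H_\alpha)} .$$

So this rate is at most $\Lambda_t\mathrm{Var}_{\mu_t}f$. Starting the process from any state at time $t$, we obtain

$$\mathrm{Var}_{\mu_t}f\le\mathbf E\,\mathrm{Var}_{\mu_1}f+\int_t^1\mathbf E\big[\Lambda_u\mathrm{Var}_{\mu_u}f\big]\,du. \tag{5}$$

*Bounding the rate.* Put $E_t=\exp\big(|\omega_t|-k+(4\Gamma+2)(1-t)\big)$. Given $v$, arrivals occur at rate at most $\Gamma$. Hence, for $u\ge t$,

$$\mathbf E[E_u\mid v,\omega_t]\le E_t\,e^{-(2\Gamma+2)(u-t)}. \tag{6}$$

Let $A\ge0$ be the least constant such that $\Lambda_t\le2\lambda+AE_t$ in every state. It is finite, because $\Lambda_t\le\Gamma$ and $E_t\ge e^{-k}$. We have

$$\Lambda_1\le\lambda+\Gamma E_1,\qquad\Lambda_u^2\le4\lambda^2+(\Gamma+1)AE_u .$$

Apply (5) to $f=F_\alpha$, and bound each $\mathrm{Var}_{\mu_u}F_\alpha$ by $\Lambda_u\mu_u(H_\alpha)$. Since $\mathbf E[E_u\,\mu_u(H_\alpha)]=\mathbf E[E_uH_\alpha(v)]$, inequality (6) gives

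$$\Lambda_t\le\lambda+4\lambda^2+(\Gamma+A/2)E_t .$$

As $\lambda+4\lambda^2\le2\lambda$, minimality of $A$ implies $A\le\Gamma+A/2$. Thus $A\le2\Gamma$.

Finally, apply (5) at time $0$, using $\mathrm{Var}_{\mu_u}f\le\mu_u\big((f-\mathbf E_Qf)^2\big)$ and (6). We get

$$\mathrm{Var}_Qf-\mathbf E\,\mathrm{Var}_{\mu_1}f\le\big(2\lambda+2\Gamma e^{4\Gamma+2-k}\big)\mathrm{Var}_Qf\le3\lambda\,\mathrm{Var}_Qf .$$

This proves (2) for bounded $f$, and hence on $L^2(Q)$. Each $Q_\omega$ has Poincaré constant at most $1/\rho$, which gives the last assertion. □

We will also need the variance of $|v|^2$ with its sharp constant. The Poincaré inequality alone would lose a factor of two.

**Corollary 2.1.** *Under the hypotheses of Theorem 2.1,*

$$(1-3\lambda)\,\mathrm{Var}_Q\frac{|v|^2}2\le\frac{|\mathbf E_Qv|^2}{\rho}+(1+12\lambda)\frac n{2\rho^2}.$$

*Proof.* Smooth a component $Q_\omega$ as in Lemma 2.1, and let $\bar v$ be its mean. Inequality (3) holds for any number of slabs. Together with the Poincaré inequality for $\nabla\varphi$, it gives

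$$\mathbf Ef^2\ge\rho|\mathbf E\nabla\varphi|^2+2\rho\,\mathbf E|\nabla\varphi-\mathbf E\nabla\varphi|^2 .$$

Also, $\mathbf E[f|v|^2/2]=\bar v\cdot\mathbf E\nabla\varphi+\mathbf E[(v-\bar v)\cdot(\nabla\varphi-\mathbf E\nabla\varphi)]$, and $\mathbf E|v-\bar v|^2\le n/\rho$. By Cauchy-Schwarz and density,

$$\mathrm{Var}(|v|^2/2)\le|\bar v|^2/\rho+n/(2\rho^2).$$

This passes to the limit $Q_\omega$. Applying (2) to each coordinate gives $\mathbf E_\omega|\bar v|^2\le|\mathbf E_Qv|^2+6\lambda n/\rho$. Applying (2) to $|v|^2/2$ finishes the proof. □

## 3. Specialization to Linear Classifiers

Let $S$ consist of examples $(x_i,y_i)\in\mathbb R^d\times\{-1,+1\}$, and let $R_S(w)$ be the fraction of them with $y_i\,w\cdot x_i\le0$. The prior is $P=N(0,I)$. Under $Q_C$, the norm of $w$ is independent of its direction and keeps its prior law. We therefore also regard $Q_C$ as a measure on the unit sphere.

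### 3.1. Arbitrary labels

The first consequence of Theorem 2.1 makes no probabilistic assumption.

**Corollary 3.1.** *Suppose that positive multiples $a_i$ of the $x_i$ are $k$-isometric, that $k\ge5Cm+4$, and that $C\sum_ia_ia_i^\top\preceq I/24$. Then, for every labeling, $Q_C$ has Poincaré constant at most $2$ on $\mathbb R^d$. For $d\ge3$, it has Poincaré constant at most $2/(d-2)$ on the sphere.*

*Proof.* Use case (a) with $U=|w|^2/2$, $g_i(t)=C\cdot\mathbf 1[y_it>0]$, $\Gamma=Cm$ and $\lambda=1/6$. For the sphere, apply the result to $f(w/|w|)$ and use $\mathbf E|w|^{-2}=1/(d-2)$. □

From now on, $m\ge d$, $L=\ln m$, and $d$ is large. The examples are independent and identically distributed, and the inputs are spherically symmetric and almost surely non-zero. Only their directions matter, so we may take $x_i\sim N(0,I)$. The letter $c$ denotes small positive constants.

The singular values of an $n\times j$ standard Gaussian matrix, with $j\le n$, lie within $\sqrt j+t$ of $\sqrt n$ except with probability $2e^{-t^2/2}$ (Davidson & Szarek, 2001). A union bound shows that, with probability $1-e^{-cd}$, the vectors $a_i=x_i/\sqrt d$ are $k$-isometric for $k=\lfloor cd/\ln(em/d)\rfloor$, provided that this number is at least one. The same estimate gives $\sum_ia_ia_i^\top\preceq(9m/d)I$. We will always have $L\le d^{1/4}$, so Corollary 3.1 applies whenever

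$$C\le\frac{c\,d}{m\ln(em/d)}. \tag{7}$$

### 3.2. Random classification noise

Now let $y=\mathrm{sgn}(w^*\cdot x)$, flipped independently with probability $\eta\in[0,1/2)$. A classifier at angle $\theta$ from $w^*$ has true risk $R(w)=\eta+(1-2\eta)\theta/\pi$. Constants, including those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $\eta$.

To go beyond (7), we split the zero-one loss into a smoothed loss and a narrow discontinuous remainder. The next lemma controls both. Uniform estimates of this kind were used for smooth losses by Mei et al. (2018).

**Lemma 3.1.** *Fix $j\in\{0,1,2\}$ and a Lipschitz function $\chi$ with $|\chi(u)|\lesssim e^{-u^2/4}$. Put $X_i=\chi(y_i\,w\cdot x_i/t)\,(y_i\,e\cdot x_i)^j$. Then $\mathbf E|X_i|\lesssim t$ and, with probability $1-e^{-d}$, for all unit vectors $w,e$ and all $t\in(0,1]$,*

$$\Big|\sum_i(X_i-\mathbf EX_i)\Big|\lesssim\sqrt{mtdL}+dL .$$

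*Proof.* The standard Gaussian density multiplied by $e^{-(w\cdot x)^2/(4t^2)}$ is at most $\sqrt2\,t$ times a centered Gaussian density with covariance at most $I$. Hence $\mathbf E|X_i|^l\le t\,K^l\,l!$ for a constant $K$ and all integers $l\ge1$. For fixed $(w,e,t)$, Bernstein's inequality gives the bound with failure probability $m^{-K'd}$, for any desired constant $K'$.

For $t\ge1/m$, on the event $\max_i|x_i|\le m$, the sum and its mean are $m^{O(1)}$-Lipschitz in $(w,e,t)$. A net of size $m^{O(d)}$ handles this range. For $t<1/m$, we have $|X_i|\lesssim e^{-m^2(w\cdot x_i)^2/4}(1+(e\cdot x_i)^2)$. The case $t=1/m$, applied to this envelope, bounds both the sum and its mean by $O(dL)$. □

**Theorem 3.1.** *Fix $\eta\in[0,1/2)$. Let $d$ be sufficiently large and $d\le m\le\exp(d^{1/4})$. With probability $1-e^{-cd}$ over $S$, for all $C\le L^{-22}$ and all Lipschitz functions $f$ from the sphere to $[0,1]$,*

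$$\mathrm{Var}_{Q_C}f\le m^7\,\mathbf E_{Q_C}|\nabla f|^2+\zeta,\qquad\zeta=e^{-cd/L^2}. \tag{8}$$

*Proof.* By Corollary 3.1 and (7), we may assume $Cm\ge cd/L$. Put

$$\beta=\frac{(1-2\eta)Cm}{\pi},\qquad r=\frac d\beta\lesssim L,\qquad h=\frac{d}{CmL^5}\asymp\frac r{L^5}.$$

None of the events used below depends on $C$.

*Step 1: the posterior lies in a shell.* Apply the relative Vapnik-Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) to the two events on which exactly one of $w$ and $w^*$ errs. Each has probability at most $\theta/\pi$. With probability $1-e^{-d}$, uniformly in $w$,

$$\big|Cm(R_S(w)-R_S(w^*))-\beta\theta\big|\lesssim C\big(\sqrt{m\theta dL}+dL\big)\lesssim L^{-10}(\beta\theta+d). \tag{9}$$

Without this error, $\theta$ would have density proportional to $e^{-\phi}$, where $\phi(\theta)=\beta\theta-(d-2)\ln\sin\theta$. We have $\phi''=(d-2)/\sin^2\theta$, and the minimizer $\theta_0$ satisfies $\tan\theta_0=(1-2/d)r$. Put $\bar\phi=\phi-\phi(\theta_0)$.

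Define the *shell* by $\tan\theta\in[0.8r,1.2r]$. Its endpoints are at distance $\gtrsim r/(1+r^2)$ from $\theta_0$, and $\phi''\gtrsim d(1+r^2)/r^2$ on it. By convexity, $\bar\phi\gtrsim d/(1+r^2)\gtrsim d/L^2$ outside the shell. On the other hand, $\bar\phi\le1$ on $[\theta_0,\theta_0+m^{-2}]$.

Since $\bar\phi(\theta)\ge\phi(\theta)-\phi(\theta/2)\ge\beta\theta/2-d$, the error in (9) is $O(L^{-10})(\bar\phi+d)$. Comparing masses, and using $L\le d^{1/4}$, shows that the complement of the shell has $Q_C$-probability at most $\zeta$.

*Step 2: splitting the loss.* Take $w^*$ as the first basis vector. Represent the hemisphere around it by $w=(1,v)$, with $v\in\mathbb R^n$ and $n=d-1$. The map $v\mapsto w/|w|$ is 1-Lipschitz, and the prior density of $v$ is proportional to $(1+|v|^2)^{-d/2}$.

Let $a_i$ consist of the last $n$ coordinates of $x_i/\sqrt n$. As in Section 3.1, these vectors are $k$-isometric with $k\asymp d/L$. The margin $u_i=y_i\,w\cdot x_i$ is an affine function of $a_i\cdot v$.

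Let $\Phi$ be the upper tail of the standard normal law, which is the probit loss of Germain et al. (2009). Put

$$\ell(u)=\Phi(u)+\tfrac12e^{-u^2/2},\qquad g_i=C\big(\ell(u_i/h)-\mathbf 1[u_i\le0]\big).$$

Each $g_i$ is lower semicontinuous. Since $\Phi(|u|)\le\frac12e^{-u^2/2}$, we have $0\le g_i\le Ce^{-u_i^2/(2h^2)}$. With $p=\sqrt{|v|^2+h^2}$, Gaussian integration gives

$$\mathbf E\,\ell(u_i/h)=\eta+\frac{1-2\eta}\pi\arctan p+\frac h{2\sqrt{1+p^2}} .$$

Writing $q=p^2/2$, the density of $Q_C$ in this chart is therefore proportional to

$$D(v)=\exp\big(-\Psi(q)-W(v)+g(v)\big),$$

where

$$\Psi(q)=\beta\arctan p+\frac d2\ln(1+p^2),$$

$$W(v)=C\sum_i\big(\ell(u_i/h)-\mathbf E\,\ell(u_i/h)\big)+\frac{Cmh}{2\sqrt{1+p^2}}+\frac d2\ln\frac{1+|v|^2}{1+p^2}.$$

Apply Lemma 3.1 to $\ell'$, $\ell''$ and $e^{-u^2/2}$, with the unit vector $w/|w|$ and $t=h/|w|\le h$. Our choice of parameters gives

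$$Cmh=dL^{-5},\qquad C\big(\sqrt{mhdL}+dL\big)\lesssim dL^{-13}.$$

The first term of $W$ thus has gradient $O(dL^{-13}/h)$ and Hessian $O(dL^{-13}/h^2)$. The other two terms have gradient and Hessian $O(Cmh+dh^2)=O(dL^{-5})$. Since $r\lesssim L$, for all $v$ we have

$$|\nabla W|\lesssim\frac d{rL^4},\qquad\|\nabla^2W\|\lesssim\frac d{r^2L^3},\qquad g\lesssim\frac d{L^5},\qquad\Big\|\sum_ig_i\,a_ia_i^\top\Big\|\lesssim\frac1{L^5}. \tag{10}$$

*Step 3: replacing $\Psi$ by a linear function.* The term $\Psi(q)$ is not strongly convex in $v$, so Theorem 2.1 does not apply to $D$ directly. For $s\asymp d/r^2$, consider instead

$$M_s(v)=\frac1{Z(s)}\exp\big(-sq-W(v)+g(v)\big).$$

By (10), case (b) of Theorem 2.1 applies with $U=sq+W$ and

$$\rho=(1-O(L^{-3}))s,\qquad\kappa=2,\qquad\Gamma\asymp dL^{-5},\qquad\lambda\asymp L^{-4}.$$

So $M_s$ has Poincaré constant at most $2/\rho\le1$.

Under the measure proportional to $e^{-U}$, we have $s\,\mathbf Ev=-\mathbf E\nabla W$, so the mean has norm $O(rL^{-4})$. The divergence of $M_s$ from that measure is at most $\Gamma$. Hence $|\mathbf E_{M_s}v|^2\lesssim r^2L^{-5}$, and Corollary 2.1 gives

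$$(\ln Z)''(s)=\mathrm{Var}_{M_s}q\le\big(1+O(L^{-3})\big)\frac d{2s^2}. \tag{11}$$

*Step 4: the mixture weights are unimodal.* With $z=p/r$, differentiation in $q$ gives

$$\Psi'=\frac{d\,(z+p^2)}{p^2(1+p^2)},\qquad\Psi''=-\frac{d\,(z+3zp^2+2p^4)}{p^4(1+p^2)^2}.$$

Thus $\Psi$ is strictly concave. Consider the window $z\in[3/4,4/3]$, which contains the shell. On it, $\Psi'\asymp d/r^2$ and

$$\frac{(\Psi')^2}{|\Psi''|}=\frac d2\Big(1+\frac{z(2z-1+p^2)}{z+3zp^2+2p^4}\Big)\ge\frac d2\Big(1+\frac c{L^2}\Big). \tag{12}$$

For each slope $s$ attained on the window, write the tangent to $\Psi$ with that slope as $q\mapsto sq-\Psi^*(s)$. Then $(\Psi^*)''=1/\Psi''$ at the point of tangency. By (11) and (12), the weight $\pi_s=e^{\Psi^*(s)}Z(s)$ is log-concave in $s$, and hence unimodal.

Take $N=d^2$ equally spaced slopes spanning this interval. Index the corresponding weights and measures by $j$, and put $\bar D=\sum_j\pi_jM_j$. Tangents lie above $\Psi$, so $\bar D\le ND$ everywhere. On the window, the tangent with the nearest slope exceeds $\Psi$ by $O(d/(r^2N))\cdot O(r^2)\le1$. So $D\le e\bar D$ there.

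*Step 5: combining the components.* By (11), neighbouring components have divergence $O(d/N^2)$, so they are at total variation distance at most $1/2$. Let $f_j$ and $V_j$ be the mean and variance of $f$ under $M_j$. Integrating over the common part of two neighbours gives $(f_j-f_{j+1})^2\le4(V_j+V_{j+1})$.

Let $j^*$ maximize $\pi_j$. All weights between $j$ and $j^*$ are at least $\pi_j$, so $\pi_j(f_j-f_{j^*})^2\le8N\sum_l\pi_lV_l$. Consequently,

$$\int(f-f_{j^*})^2\bar D\le(1+8N^2)\sum_l\pi_lV_l\le(1+8N^2)\int|\nabla f|^2\bar D .$$

The two comparisons between $D$ and $\bar D$, together with Step 1, give

$$\mathrm{Var}_{Q_C}f\le eN(1+8N^2)\,\mathbf E_{Q_C}|\nabla f|^2+\zeta .$$

This implies (8). □

## 4. Simulated Annealing of the PAC-Bayes Bound

### 4.1. The sampling algorithm

The slabs, the smoothing and the vector $w^*$ appear only in the analysis. The algorithm works directly with the zero-one loss. We count arithmetic operations on real numbers and random draws at unit cost.

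A *Metropolis step* at inverse temperature $C$ does nothing with probability $1/2$. Otherwise, it draws $w'$ uniformly from the spherical cap of radius $\Delta$ around the current point $w$. It then moves to $w'$ with probability $\min\{1,e^{-Cm(R_S(w')-R_S(w))}\}$.

Given $C\le1$ and an accuracy $\varepsilon\in(0,1)$, the algorithm starts from a uniform point of the sphere. It raises the inverse temperature from $0$ to $C$ in $\lceil Cm\rceil$ increments of size at most $1/m$. After each increment, it makes $\lceil(m/\varepsilon)^{90}\rceil$ Metropolis steps with $\Delta=\varepsilon^2m^{-17}$. Annealing supplies the warm starts that the additive term in (8) requires, as in Huang et al. (2025).

**Theorem 4.1.** *Let the examples be independent and identically distributed, with spherically symmetric non-zero inputs. Let $d$ be sufficiently large, $m\ge d$ and $m/\varepsilon\le\exp(d^{1/4})$. With probability at least $1-\varepsilon-e^{-cd}$ over $S$, the output of the algorithm is within total variation distance $\varepsilon$ of $Q_C$*

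*(a) for all $C$ satisfying (7), whatever the conditional distribution of the labels;*

*(b) for all $C\le(\ln m)^{-22}$, if the labels come from a halfspace through the origin with random classification noise of fixed rate $\eta\in[0,1/2)$.*

*The running time is polynomial in $m/\varepsilon$.*

*Proof.* In both cases, (8) holds with probability $1-e^{-cd}$, by Corollary 3.1 or Theorem 3.1.

Call $w$ *regular* if its cap of radius $\Delta$ meets at most two of the hyperplanes $x_i^\perp$. Deleting three examples changes the density of $Q_C$ by a factor of at most $e^3$, and makes it independent of those examples. A fixed cap meets a random hyperplane with probability at most $\Delta\sqrt d$. So the irregular set has expected $Q_C$-mass $O(m^3d^{3/2}\Delta^3)$.

Changing $C$ by at most $1/m$ changes the density by a factor of at most $e$. We sum over the multiples of $1/m$ and apply Markov's inequality. With probability $1-\varepsilon$, for all $C\le1$, the irregular mass is then at most $\iota=O(m^6\Delta^3/\varepsilon)$.

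From a regular point, the transition kernel dominates $1/16$ times the uniform law on the cap. Put $t=\Delta/(2d)$. Two caps whose centers are within distance $t$ share at least a fraction $(1-t/\Delta)^{d-1}\ge1/2$ of their volume. So the kernels at two regular points within distance $t$ have common mass at least $1/32$.

Fix a set $A$, and let $\mathcal F(A)$ be the stationary probability of stepping from $A$ to its complement. Let $A_1\subseteq A$ and $A_2\subseteq A^c$ consist of the regular points that change side with probability less than $1/64$. These sets are at distance at least $t$. By reversibility, the remaining points have mass at most $128\mathcal F(A)+\iota$.

Apply (8) to $f=\min\{1,\mathrm{dist}(\cdot,A_1)/t\}$. Its gradient vanishes almost everywhere on $A_1\cup A_2$, and its variance is at least $Q_C(A_1)Q_C(A_2)$. With $K=2m^7/t^2$, we obtain

$$Q_C(A)\,Q_C(A^c)\le K\big(128\mathcal F(A)+\iota\big)+\zeta .$$

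Put $\sigma=\varepsilon/(10m)$. We have $K\iota=O(\varepsilon/m^2)$ and $\zeta\le e^{-c\sqrt d}$, so $K\iota+\zeta\le\sigma/2$. Therefore

$$\mathcal F(A)\ge\tau\,(Q_C(A)-\sigma)\quad\text{whenever }\sigma<Q_C(A)\le\tfrac12,\qquad\tau=\frac1{256K}.$$

Lovász and Simonovits (1993) show the following for a lazy reversible chain with this property. If the initial law has density at most $e$ relative to the stationary law, then after $T$ steps the total variation error is at most $e\sigma+e(1-\tau^2/2)^T$. For our number of steps, this is at most $\varepsilon/m$.

The exact posterior of each stage is such an initial law for the next stage. Markov kernels do not increase total variation distance, so the errors of the at most $m$ stages add up to at most $\varepsilon$. □

### 4.2. Minimizing the bound over all posteriors

Let $R_S(G_Q)=\mathbf E_{w\sim Q}R_S(w)$ be the empirical risk of the Gibbs classifier. Corollary 2.1 of Germain et al. (2009) states that, with probability $1-\delta$, the true Gibbs risk of every $Q$ is at most

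$$\mathcal B(Q)=\sup\Big\{p:\ \mathrm{kl}\big(R_S(G_Q),p\big)\le\frac1m\Big[\mathrm{KL}(Q\|P)+\ln\frac{\xi(m)}\delta\Big]\Big\}.$$

Here kl is the binary divergence, and $\xi(m)=\sum_{j=0}^m\binom mj(j/m)^j(1-j/m)^{m-j}$ lies in $[2,m+1]$.

**Corollary 4.1.** *Consider the noise model of Theorem 4.1(b), with fixed $\eta\in(0,1/2)$. Let $d$ be sufficiently large, $m\ge d(\ln m)^{47}$, $m/\varepsilon\le\exp(d^{1/5})$ and $\delta\in[e^{-d},1]$. With probability at least $1-\varepsilon-e^{-cd}$ over $S$ and the random choices of the procedure below:*

*(i) $\mathcal B$ is minimized, over all posteriors, by some $Q_{C^*}$ with $C^*\le(\ln m)^{-22}$, which the algorithm samples to accuracy $\varepsilon$;*

*(ii) a procedure running in time polynomial in $m/\varepsilon$ finds $\min_Q\mathcal B(Q)$ to within $\varepsilon$, together with a value $C\le(\ln m)^{-22}$ such that $\mathcal B(Q_C)\le\min_Q\mathcal B(Q)+\varepsilon$.*

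*Proof.* For $q\le p<1$, Proposition 2.1 of Germain et al. (2009) gives

$$\mathrm{kl}(q,p)=\sup_{C\ge0}\big\{-\ln\big(1-p(1-e^{-C})\big)-Cq\big\}.$$

Also, $CmR_S(G_Q)+\mathrm{KL}(Q\|P)=\mathrm{KL}(Q\|Q_C)-\ln Z_C$. It follows that $\mathcal B(Q_C)\le b(C)$ and $\inf_Q\mathcal B(Q)=\inf_{C>0}b(C)$, where

$$b(C)=\frac{1-\big(\delta Z_C/\xi(m)\big)^{1/m}}{1-e^{-C}} .$$

By the Vapnik-Chervonenkis inequality, $\sup_w|R_S(w)-R(w)|\lesssim\sqrt{dL/m}\le L^{-23}$ with probability $1-e^{-d}$. So $R_S\ge q_0$ everywhere, for some $q_0=\eta-O(L^{-23})$. This gives $b(C)\ge(1-e^{-Cq_0})/(1-e^{-C})$, and the right-hand side increases with $C$. Expanding it at $C=L^{-22}$ shows that

$$b(C)\ge\eta+cL^{-22}\qquad\text{for all }C\ge L^{-22}.$$

The directions within angle $1/m$ of $w^*$ have prior mass at least $m^{-2d}$. Hence, at $C=L^{-23}$,

$$b(C)\le\frac{C\big(\eta+O(L^{-23})\big)+O(dL/m)}{1-e^{-C}}=\eta+O(L^{-23}).$$

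Finally, $b(C)\ge(1-2^{-1/m})/C\ge1/(2mC)$. So the continuous function $b$ attains its infimum at some $C^*\in[1/(2m),L^{-22}]$. Together with Theorem 4.1, this proves (i).

On that interval, $b$ is $m^{O(1)}$-Lipschitz in $C$ and in $\ln Z_C$, and $\ln Z_C$ is $m$-Lipschitz in $C$. It therefore suffices to estimate $\ln Z_C$ to inverse-polynomial accuracy on a grid of polynomial size starting at $0$.

We have $Z_0=1$. For consecutive grid points $C<C'\le C+1/m$, the ratio $Z_{C'}/Z_C$ is the $Q_C$-mean of $e^{-(C'-C)mR_S}$, a function with values in $[1/e,1]$. Apply Theorem 4.1 with accuracy a sufficiently large fixed power of $\varepsilon/m$, which is allowed because $m/\varepsilon\le\exp(d^{1/5})$. By Hoeffding's inequality, polynomially many independent runs estimate all these ratios accurately enough. This proves (ii). □

## 5. Conclusion

Under the spectral conditions of Theorem 2.1, a density with many discontinuities is a mixture of log-concave densities that retains most of the variance of every function. For spherically symmetric inputs with random classification noise, this makes the optimal PAC-Bayes posterior accessible to an ordinary Metropolis chain in polynomial time, from a near-linear number of examples onward. In this setting, computational tractability does not force the restriction to Gaussian posteriors.

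The results are asymptotic, and the exponents are far too large to guide an implementation. Theorem 2.1 makes no distributional assumption, but Theorem 3.1 uses the explicit form of the true risk. It remains open to treat other input distributions and noise models, and to reach constant $C$ when $m/d$ is unbounded.
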